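\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\prob}{\textsc{All-to-all Communication}}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\begin{document}

\title{A Time--Memory Tradeoff for Deterministic All-to-all Communication\\
in Almost Connected Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kowalski and Mosteiro solved all-to-all communication under opportunistic
connectivity with logarithmic messages and logarithmic working memory. They
suggested that more powerful nodes may be provably faster. We prove such a
separation for memory alone, on a class of undirected networks, with messages
of $O(\log n)$ bits and write-only output on both sides of the comparison.

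The networks consist of two static clusters and some mobile nodes. In every
round they are connected except for an arbitrarily small constant fraction of
isolated nodes, and one of any $n$ consecutive rounds is fully connected.
Suppose that nodes have identifiers and know $n$ and their own role. With
$O(n\log n)$ bits of memory per node, the problem takes $O(n)$ rounds. With
$O(\log n)$ bits, every deterministic algorithm needs $\Omega(n^2/\log^3 n)$
rounds, whatever coding it uses. More generally, if mobile nodes have
logarithmic memory and may write coded output, and the other nodes have $S$
bits, then the optimal time is $\widetilde\Theta(n^2/S)$ throughout this range
of $S$. The lower bounds also hold for anonymous nodes. They rely on temporary
isolation and give nothing new for networks that are connected in every round.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In one round of the Congested Clique~\cite{LPPP}, each of $n$ nodes hears from
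all the others. Kowalski and Mosteiro~\cite{KM} studied how to reproduce such a
round in Anonymous Dynamic Congested Systems (ADCS). There an adversary changes
the links, connectivity is promised only over windows of $\cT$ rounds, and both
messages and working memory have $O(\log n)$ bits. Their \prob{} algorithm
discovers the input messages one at a time and floods the network for each of
them. Is this sequential behavior forced by the small memory? Or could
pipelining and coding move many input messages at once? Their paper closes by
asking for stronger lower bounds, with the hypothesis that the answer depends
on the computational power of the nodes.

A large lower bound does not by itself settle these questions. An adversary
that removes all links in $\cT-1$ out of every $\cT$ rounds forces
$\Omega(\cT n)$ rounds regardless of memory (Observation~\ref{obs:trivial}).
To measure the cost of memory, we need networks whose links suffice for a fast
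algorithm, together with a lower bound that covers every algorithm with small
memory.

\parhead{Our Contributions and Approach}
We work with \emph{almost connected} networks. In each round they consist of
one connected component and a small fraction of isolated nodes. Every node is
in that component most of the time, and one of any $\cT$ consecutive rounds is
fully connected. Such a network is \emph{bridged} if it consists of two static
clusters and of mobile nodes that attach to them. Section~\ref{sec:model} has
the definitions. For deterministic algorithms with $O(\log n)$-bit messages and
write-only output, and for $2\le\cT\le n$, we prove the following.

\begin{itemize}
\item On bridged networks, if mobile nodes have $s$ bits of memory and the
others have $S\ge\log n$ bits, \prob{} needs
\[
\Omega\left(\frac{n\cdot\min\{\cT,\,n/\log n\}}{sS}\right)
\]
rounds (Theorem~\ref{thm:bridged}). This holds even with identifiers, known
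$n$, and unlimited computation within a round. In particular, it holds in the
ADCS model for any number of supervisors.

\item On bridged networks, with distinct inputs or identifiers and with known
$n$ and roles, $O(n^2/K)$ rounds suffice with $O(K\log n)$ bits of memory, for
every $1\le K\le n$ (Theorem~\ref{thm:upper}). Mobile nodes need only
$O(\log n)$ bits if they may write their output in coded form.

\item On general almost connected networks with $s$ bits at every node, the
denominator of the lower bound can be replaced by $s\log n$
(Theorem~\ref{thm:general}). For $\cT\ge n/\log n$, nearly linear time thus
needs nearly enough memory to store all the inputs.
\end{itemize}

For $\cT\ge n/\log n$, the first two results separate linear from nearly
quadratic time, with the same networks, bandwidth and initial knowledge. This
confirms the hypothesis of~\cite{KM} for bridged networks. It also shows that,
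with logarithmic memory and distinct inputs, flooding the inputs one at a time
is optimal there within a factor $O(\log^3 n)$. The main theorem of~\cite{KM}
is stated for constant $\cT$, and our bounds do not improve what is known in
that range. With logarithmic memory they exceed $n\log n$ once
$\cT=\omega(\log^3 n)$. Table~\ref{tab:results} gives a comparison.

\begin{table}[htbp]
\centering\small
\begin{tabular}{c|c|c|c|c}
Ref & Networks & Algorithms & Memory (bits) & Rounds\\
\hline
\cite{KM} & $\cT$-connected, $\cT=O(1)$ & deterministic, anonymous
 & $O(\log n)$ & $n^{O(\cT)}$\\
\cite{KLO} & connected & token forwarding & no limit & $\Omega(n\log n)$\\
\cite{DPRSV} & connected & token forwarding & no limit & $\Omega(n^2/\log n)$\\
\hline
Thm.~\ref{thm:bridged} & bridged & any deterministic & $O(\log n)$
 & $\Omega(n^2/\log^3 n)$\\
Thm.~\ref{thm:upper} & bridged & deterministic, IDs, known $n$ and roles
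 & $O(n\log n)$ & $O(n)$\\
Thm.~\ref{thm:general} & almost connected & any deterministic & $s$
 & $\Omega(n^2/(s\log^2 n))$\\
\end{tabular}
\caption{Bounds for \prob{} with $O(\log n)$-bit messages. The last three rows
assume $n/\log n\le\cT\le n$ and write-only output.}
\label{tab:results}
\end{table}

In most rounds of our construction, one mobile node joins the two clusters. We
cannot stop it from hearing a new message, but we can make it forget that
message. The adversary reveals the messages of a few rounds and uses those
rounds for decoy contacts. A node with $s$ bits cannot record the outcome of
many more than $s$ contacts. By changing its later decoy contacts, the
adversary can therefore usually lead it to exactly the state it would have
reached without the new message. A minimax argument shows that $O(s\log n)$
decoy rounds serve all the other rounds of an epoch simultaneously.

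Since links are symmetric, the clusters notice these contacts and could react
to them. We move the points of contact along two paths, so that every reaction
arrives too late.

\parhead{Roadmap}
Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:model} defines
the model, and Section~\ref{sec:prel} collects basic facts. The adversary and
the lower bounds are in Section~\ref{sec:lower}. Their combinatorial core is
proved in Section~\ref{sec:hiding}, and the matching algorithm is in
Section~\ref{sec:upper}.

\section{Related Work}
\label{sec:related}

Kuhn, Lynch and Oshman~\cite{KLO} solved all-to-all dissemination in $O(n^2)$
rounds in always connected networks with identifiers. Their $\Omega(n\log n)$
lower bound is for token-forwarding algorithms, which may store and copy inputs
but may not combine them. Dutta et al.~\cite{DPRSV} proved
$\Omega(n^2/\log n)$ for online token forwarding, and Haeupler and
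Kuhn~\cite{HKu} extended that argument. These bounds do not cover coding.
Haeupler and Karger~\cite{HKa} showed that random network coding outperforms
forwarding as messages grow. Haeupler and M\'edard~\cite{HM} showed that coding
can remain efficient with one packet of memory, when a packet has room for its
coefficient vector.

For anonymous networks with a leader, history trees give linear time with long
messages~\cite{DV1} and $O(\cT n^3)$ time with logarithmic messages~\cite{DV2}.
Both algorithms use polynomial memory. Castronuovo, Dennunzio and
Margara~\cite{CDM} obtain $O(n^2)$ rounds with logarithmic messages in
connected networks, if nodes learn their degree before sending. Berenbrink et
al.~\cite{BEF} count in $O(\cT n^3\log n)$ rounds with messages and memory of
$O(\log n+\log\cT)$ bits. Thus the restrictions of~\cite{KM} also permit
computation for the polynomial values of $\cT$ that we consider.

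Parzych and Daymude~\cite{PD} proved memory lower bounds for anonymous
broadcast. Blanc, Di Luna and Viglietta~\cite{BDV} proved a quadratic time
lower bound for computing the set of inputs by any deterministic algorithm with
one-bit messages. We are not aware of a published polynomial separation between
small and large memory for \prob{} with $\Theta(\log n)$-bit messages and
unrestricted coding.

Several of our tools are adapted from other settings. Keeping ahead of the
spread of influence along a path is familiar from distributed lower
bounds~\cite{PR,YZJ}. Lemma~\ref{lem:entropy} uses the chain-rule argument for
augmented indexing~\cite{BJKK}. Applying minimax and then sampling a few
strategies follows the sample compression scheme of Moran and
Yehudayoff~\cite{MY}. Our algorithm combines Reed--Solomon codes with the
pipelining argument of~\cite{KLO}.

\section{Problem and Model}
\label{sec:model}

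There are $n$ nodes, each with an input message in $\{1,\dots,U\}$, where
$n^2\le U\le n^{O(1)}$. In \prob, every node must obtain the multiset of all
inputs. Logarithms are binary unless written $\ln$.

Rounds are synchronous, and each has a simple undirected graph. Every node
broadcasts one message of $b=O(\log n)$ bits without knowing its current
neighbors; silence counts as one of the $2^b$ values. The node then receives
the messages of its neighbors, updates its state, and may append data to its
external storage. Apart from its input, the state is all that it can read in
the next round. The \emph{memory} of a node is the number of bits in its state.

External storage is unbounded but write-only, which is how the algorithm
of~\cite{KM} uses it. An algorithm solves the problem in $R$ rounds if, after
round $R$, the storage of each node determines the multiset of inputs. The
output is \emph{explicit} if it lists the inputs, and \emph{coded} otherwise.

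All algorithms are deterministic. In the lower bounds, messages, updates and
outputs may be arbitrary functions of the information just listed. They may
also depend on $n$, $\cT$, the round number, and the identities of the node and
of the senders. An ADCS algorithm, with any fixed set of supervisors, is a
special case.

Fix a constant $0<\delta\le1/4$, on which hidden constants may depend, and an
integer $2\le\cT\le n$. An evolving graph is \emph{almost connected} if:
\begin{enumerate}
\item[(i)] each round's graph consists of one connected component and at most
$\delta n$ further nodes, which are isolated;
\item[(ii)] any $\cT$ consecutive rounds include one whose graph is connected;
\item[(iii)] for every $t$, each node is isolated in at most $\delta t+\cT$ of
any $t$ consecutive rounds.
\end{enumerate}
By (ii), such a graph is $\cT$-connected in the sense of~\cite{KM}.

An almost connected evolving graph is \emph{bridged} if its nodes are
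partitioned into two \emph{clusters} $A$ and $B$, of at least two nodes each,
and a set $M$ of \emph{mobile} nodes, so that:
\begin{enumerate}
\item[(iv)] the subgraphs induced by $A$ and by $B$ are connected and never
change;
\item[(v)] no link joins two mobile nodes.
\end{enumerate}
The nodes of $A\cup B$ are \emph{stationary}. The \emph{role} of a node is the
part that contains it.

\section{Preliminaries}
\label{sec:prel}

\subsection{Elementary Bounds}

\begin{observation}
\label{obs:trivial}
On general $\cT$-connected networks, \prob{} needs $\Omega(\cT n)$ rounds even
with unlimited memory.
\end{observation}
\begin{proof}
Use a fixed path in every $\cT$-th round and no links otherwise. The input of
one endpoint needs $\cT(n-1)$ rounds to influence the other.
\end{proof}

\begin{observation}
\label{obs:flood}
On almost connected networks with known $n$ and distinct inputs, \prob{} can be
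solved in $6n^2$ rounds with $O(\log n)$ bits of memory.
\end{observation}
\begin{proof}
Suppose that a value is flooded from $u$. In any round in which $w$ is
uninformed and neither $u$ nor $w$ is isolated, some new node is informed. By
(iii), both nodes are non-isolated in at least $6n-2(6\delta n+\cT)\ge n$ of
any $6n$ consecutive rounds. Hence $6n$ rounds suffice to flood the smallest
input that exceeds the last one output. Repeat this $n$ times.
\end{proof}

\subsection{Staying Ahead of Influence}

Let $F$ be a rooted tree on some of the nodes. Fix their inputs and their
states at the start of some round, and number the rounds from there as
$0,1,\dots,\tau$. The \emph{detached run} of $F$ is the execution in which
these nodes have exactly the links of $F$.

\begin{lemma}
\label{lem:ahead}
Consider an execution from the same states in which, in every round $t$, each
node of depth greater than $t$ has exactly its neighbors in $F$. Then in round
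$t$, each node of depth at least $t$ sends the same message as in the detached
run, and each node of depth greater than $t$ receives the same messages.
\end{lemma}
\begin{proof}
We show by induction that nodes of depth at least $t$ start round $t$ in their
detached states. This holds for $t=0$. If it holds for $t$, these nodes send
their detached messages. A node of depth greater than $t$ hears exactly its
neighbors in $F$, which all have depth at least $t$. So it receives its
detached messages and enters its next detached state.
\end{proof}

\section{Lower Bounds for All-to-all Communication}
\label{sec:lower}

Fix an algorithm whose mobile nodes have $s\ge1$ bits of memory and whose
stationary nodes have $S$ bits. Let $n$ be sufficiently large, and put
\[
h=\lceil1/\delta\rceil,\quad q=\lceil2\ln n\rceil,\quad
\tau=\min\left\{\cT-1,\left\lfloor\frac{n}{4hq}\right\rfloor\right\},\quad
k=16s,\quad L=\lceil32\ln n\rceil .
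\]
Then $1\le\tau\le n/16$ and $\tau+1=\Omega(\min\{\cT,n/\log n\})$. We write
$[\tau]=\{1,\dots,\tau\}$, and $E_{<t}$ for the elements of a set $E$ that are
smaller than $t$.

\parhead{Nodes and inputs}
The set $M$ consists of $h$ \emph{teams} of $q\tau$ nodes each. Cluster $B$ is
a path $y_0,y_1,\dots$ of $\lfloor n/4\rfloor$ nodes, and its last node $z$ is
the \emph{observer}. Cluster $A$ is a path $x_0,x_1,\dots$ on the remaining
nodes, of which there are at least $n/2$.

Give every node its own block of $n$ values in $\{1,\dots,n^2\}$. A node
outside $A$ always has the first value of its block as input. A node of $A$ may
have any value of its block. This gives at least $2^{(n/2)\log n}$ assignments.
Each has distinct inputs, and no two have the same set of inputs.

\parhead{Epochs}
Time is divided into epochs, with rounds numbered $0,\dots,\tau$. The teams are
on duty in cyclic order, one per epoch. Let $W$ be the team on duty. Throughout
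the epoch, the other mobile nodes are leaves attached to $z$. Let $B^+$ be the
tree formed by $B$ and these leaves, rooted at $y_0$. Root the path $A$ at
$x_0$.

The remaining links are specified by a set $D\subseteq[\tau]$ and by sets
$E'_v\subseteq C_v\subseteq[\tau]$ for $v\in W$. In round $t$ they are
\begin{equation}
\label{eq:links}
x_ty_t\ \text{ if } t\in D\cup\{0\},\qquad
vy_t\ \text{ if } t\in C_v\cup\{0\},\qquad
vx_t\ \text{ if } t\in E'_v .
\end{equation}
The rounds in $D\cup\{0\}$ are \emph{open}, and the others are \emph{closed}.

Let $\mu_t$ and $\nu_t$ be the messages sent in round $t$ by $x_t$ and $y_t$ in
the detached runs of $A$ and $B^+$. By Lemma~\ref{lem:ahead}, these are also
their actual messages, however the sets in~\eqref{eq:links} are chosen.
Consequently, once the states at the start of the epoch and the inputs are
fixed, the final state of $v\in W$ depends only on its own two sets. For
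$E\subseteq C\subseteq[\tau]$, let
\[
f_v(C,E)\in\{0,1\}^s
\]
be the state of $v$ after round $\tau$ when it hears $\nu_t$ from $y_t$ for
$t\in C\cup\{0\}$, hears $\mu_t$ from $x_t$ for $t\in E$, and hears nothing
else.

\parhead{Menus and plans}
A \emph{menu} is a sequence $(D_1,\dots,D_L)$ of subsets of $[\tau]$, each of
size at most $k$. It determines $D=D_1\cup\dots\cup D_L$. A \emph{plan} for the
menu gives each $v\in W$ a round $t_v\in[\tau]$, an index $j_v\in[L]$ and a set
$E_v\subseteq D_{j_v}$. It determines $C_v=D_{j_v}\cup\{t_v\}$. In a
\emph{random plan}, $t_v$ and $j_v$ are uniform and independent, $E_v$ is then
a uniform subset of $D_{j_v}$, and different nodes choose independently.

A plan is \emph{good} for $(f_v)_{v\in W}$ if for every $t\in[\tau]\setminus D$
there are a node $v$ with $t_v=t$ and a set $E'\subseteq C_v$ such that
\begin{equation}
\label{eq:good}
t\in E',\qquad E'_{<t}=(E_v)_{<t},\qquad f_v(C_v,E')=f_v(C_v,E_v).
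\end{equation}
The first condition makes $v$ join the clusters in round $t$. The second keeps
its message to $y_t$ unchanged, and the third keeps its final state unchanged.

Theorem~\ref{thm:hiding} in Section~\ref{sec:hiding} shows that every family
$(f_v)_{v\in W}$ has a menu for which a random plan is good with probability at
least $1/2$.

\parhead{The adversary}
A \emph{scenario} is an input assignment together with the graphs of the epochs
played so far. A family of scenarios with different assignments is
\emph{aligned} if each node of $B\cup M$ has the same current state in all of
them, and $z$ has received the same messages in every round. The initial family
of all assignments is aligned. The adversary extends an aligned family $\cF$ by
one epoch as follows.

\begin{enumerate}
\item For each scenario, choose a menu as in Theorem~\ref{thm:hiding}. Group
the scenarios by their menu and their messages $(\mu_t)_{t\in D}$. Keep a
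largest group.
\item Choose one plan that is good for at least half of the remaining
scenarios, and keep those scenarios.
\item In each scenario and for each closed round $t$, choose $v$ and $E'$ as
in~\eqref{eq:good}, and set $E'_v=E'$. For every other $v\in W$ set $E'_v=E_v$.
Play the epoch with the links~\eqref{eq:links}.
\item Group the scenarios by the state of $y_t$ just after round $t$, for all
open rounds $t$. Keep a largest group.
\end{enumerate}

The plan in Step~2 exists by averaging, because the distribution of a random
plan depends only on the menu. In Step~3 no node is chosen twice, since $v$ can
be chosen only for round $t_v$.

\subsection{Analysis of the Adversary}

\begin{lemma}
\label{lem:epoch}
The family obtained from an aligned family $\cF$ is aligned and has at least
$2^{-\Lambda}|\cF|$ members, where
\[
\Lambda=kL(\log n+b)+1+(kL+1)S .
\]
\end{lemma}
\begin{proof}
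There are at most $(\tau+1)^{kL}\le n^{kL}$ menus, and $|D|\le kL$. Thus Step~1
has at most $2^{kL(\log n+b)}$ groups. Step~2 loses at most a factor of two,
and Step~4 has at most $2^{(kL+1)S}$ groups. This proves the size bound.

Call a quantity \emph{common} if it is the same in all surviving scenarios.
Since $\cF$ is aligned, the detached run of $B^+$ is common, and so is every
$\nu_t$. The menu, the plan and $(\mu_t)_{t\in D}$ are common by Steps~1 and~2.

Consider $v\in W$. By Step~3 and~\eqref{eq:good}, its final state is
$f_v(C_v,E_v)$. This value is determined by its input, its starting state, the
plan, the messages $\nu_t$, and the messages $\mu_t$ with
$t\in E_v\subseteq D$. Hence it is common.

Next consider a closed round $t$. The neighbors of $y_t$ outside $B^+$ are
exactly the nodes $v\in W$ with $t_v=t$, which form a common set. Each of them
satisfies $(E'_v)_{<t}=(E_v)_{<t}$. It has therefore received only common
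messages before round $t$, at common times, and its message in round $t$ is
common.

We now show by induction on the rounds that all states in $B^+$ are common.
Suppose that they are common at the start of round $t$. Every node of $B^+$
other than $y_t$ hears only its neighbors in $B^+$, so its received messages
and next state are common. The next state of $y_t$ is common by the preceding
paragraph if $t$ is closed, and by Step~4 if $t$ is open. Finally, $z$ has
depth greater than $\tau$, so it is never $y_t$ and all its received messages
are common.
\end{proof}

\begin{theorem}
\label{thm:bridged}
Let $2\le\cT\le n$. Consider a deterministic algorithm with $O(\log n)$-bit
messages and write-only output that solves \prob{} on bridged networks. If
mobile nodes have $s\ge1$ bits of memory and stationary nodes have $S\ge\log n$
bits, then its worst-case running time is
\[
\Omega\left(\frac{n\cdot\min\{\cT,\,n/\log n\}}{sS}\right).
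\]
This holds even if inputs are distinct, output may be coded, and nodes have
identifiers and know $n$, all roles and both cluster graphs.
\end{theorem}
\begin{proof}
Run the adversary for $e=\lfloor((n/2)\log n-1)/\Lambda\rfloor$ epochs. By
Lemma~\ref{lem:epoch}, at least two aligned scenarios remain. Extend both by an
epoch with $D=C_v=[\tau]$ and $E'_v=\emptyset$ for all $v\in W$. All graphs of
this epoch are connected. Afterwards, repeat its last graph forever.

We check that both evolving graphs are bridged. Conditions (iv) and (v) hold by
construction. The clusters are joined directly in every open round, and through
the node chosen in Step~3 in every closed round. A mobile node with any link is
adjacent to a cluster. Only the team on duty can be isolated, and it has
$q\tau\le\delta n$ nodes. This gives (i). Round $0$ of every epoch is connected
and $\tau+1\le\cT$, which gives (ii). Among $t$ consecutive rounds, a node is
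on duty in at most $t/h+\tau+1\le\delta t+\cT$, which gives (iii).

By alignment, $z$ receives the same messages in both scenarios during the first
$e$ epochs. By Lemma~\ref{lem:ahead}, it does so in the extra epoch too. Its
storage is therefore the same after each of the first $(e+1)(\tau+1)$ rounds,
although the sets of inputs differ. So the running time exceeds
$(e+1)(\tau+1)$. Since $\Lambda=O(sS\log n)$, we have $e+1=\Omega(n/(sS))$, and
the bound follows.
\end{proof}

The factor $S$ comes only from Step~4. If the clusters need not stay static,
the adversary can remove the nodes concerned from $B$ instead.

\begin{theorem}
\label{thm:general}
Let $2\le\cT\le n$. Every deterministic algorithm for \prob{} on almost
connected networks, with $O(\log n)$-bit messages, write-only output and
$s\ge1$ bits of memory per node, has worst-case running time
\[
\Omega\left(\frac{n\cdot\min\{\cT,\,n/\log n\}}{s\log n}\right).
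\]
This holds even with distinct inputs, coded output, identifiers and known $n$.
\end{theorem}
\begin{proof}
Omit Step~4. Instead, immediately after each open round $t$, \emph{expel} $y_t$
from $B$: join its two path neighbors if it has two, and make it a leaf of
$x_0$ forever. Renumber the remaining path $B$ at the start of each epoch.
Since $D$ is common, the same nodes are expelled in all surviving scenarios.
Alignment now refers to the current set $B\cup M$.

Lemma~\ref{lem:ahead} still applies to $A$, because the new links touch only
its root. It also applies to the tree $B^+$ as it stands at the start of the
epoch. Indeed, in round $t$ a node $y_j$ with $j>t$ still has its original
neighbors, since no node of index at least $t$ has yet been expelled.

Thus, as in Lemma~\ref{lem:epoch}, the final states of $W$ are common, and so
are its messages to $y_t$ in closed rounds. In the induction over the rounds,
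the only node of $B^+$ that may enter a state that is not common is $y_t$ in an
open round $t$. That node leaves $B^+$ before it sends again. Hence the family
stays aligned, and an epoch shrinks it by a factor of at most $2^{\Lambda'}$,
where $\Lambda'=kL(\log n+b)+1=O(s\log^2 n)$.

An epoch expels at most $kL+1$ nodes. Run
\[
e=\left\lfloor\min\left\{\frac{(n/2)\log n-1}{\Lambda'},\
\frac{n}{8(kL+1)}\right\}\right\rfloor
\]
epochs. The path $B$ keeps at least $n/8-1\ge\tau+2$ nodes, so $z$ always has
depth greater than $\tau$ at the start of an epoch. At least two scenarios
survive. Extend them as in Theorem~\ref{thm:bridged}, with no further
expulsions. Expelled nodes are never isolated, so (i)--(iii) hold as before.
The running time exceeds $(e+1)(\tau+1)$, and $e+1=\Omega(n/(s\log n))$.
\end{proof}

For $s=\Theta(\log n)$, $\cT\ge n/\log n$, known $n$ and distinct inputs,
Observation~\ref{obs:flood} matches this bound within a factor $O(\log^3 n)$.

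\section{Hiding a Contact from a Mobile Node}
\label{sec:hiding}

It remains to construct the menus. This part uses no property of the functions
$f_v$ other than the size of their range.

Let $f$ map pairs $(C,E)$ with $E\subseteq C\subseteq[\tau]$ to $\{0,1\}^s$.
For $E\subseteq X\subseteq[\tau]$ and $t\in[\tau]\setminus X$, say that $t$ is
\emph{hidden} for $(f,X,E)$ if some $E'\subseteq X\cup\{t\}$ satisfies
\[
t\in E',\qquad E'_{<t}=E_{<t},\qquad f(X\cup\{t\},E')=f(X\cup\{t\},E).
\]
Let $\beta_f(X,t)$ be the probability that $t$ is not hidden for $(f,X,E)$ when
$E$ is a uniform subset of $X$. For $t\in X$, put $\beta_f(X,t)=0$.

\subsection{Analysis of Random Plans}

We first show that, within any fixed set of contacts, few fail to be hidden.

\begin{lemma}
\label{lem:entropy}
For every $C\subseteq[\tau]$, we have
$\sum_{t\in C}\beta_f(C\setminus\{t\},t)\le2s$.
\end{lemma}
\begin{proof}
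Let $E$ be a uniform subset of $C$, let $Z=f(C,E)$, and let $\xi_t$ be the
indicator of $t\in E$. Let $Q_t$ be the event that the observed value of
$(Z,E_{<t})$ is compatible with only one value of $\xi_t$. Since $H(Z)\le s$,
the chain rule for entropy gives
\[
|C|-s\le H(E\mid Z)=\sum_{t\in C}H(\xi_t\mid Z,E_{<t})
\le\sum_{t\in C}\bigl(1-\Pr[Q_t]\bigr).
\]
Hence $\sum_{t\in C}\Pr[Q_t]\le s$.

With probability $1/2$ we have $t\notin E$, and then $E$ is a uniform subset of
$C\setminus\{t\}$. If in addition $t$ is not hidden for
$(f,C\setminus\{t\},E)$, then $Q_t$ occurs. Therefore
$\Pr[Q_t]\ge\beta_f(C\setminus\{t\},t)/2$, and the lemma follows.
\end{proof}

An average guarantee is not enough, because the clusters must be joined in
every round. The next lemma handles all rounds at once. Put
\[
\beta(X,t)=\frac1{|W|}\sum_{v\in W}\beta_{f_v}(X,t).
\]

\begin{lemma}
\label{lem:menu}
There is a menu $(D_1,\dots,D_L)$ such that
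$\frac1L\sum_{j=1}^L\beta(D_j,t)\le\frac14$ for every $t\in[\tau]$.
\end{lemma}
\begin{proof}
Let $\pi$ be any distribution on $[\tau]$, and draw $r_0,\dots,r_k$
independently from it. Let $C=\{r_0,\dots,r_k\}$ and $X_i=\{r_j:j\ne i\}$. If
the value $r_i$ was drawn more than once, then $\beta(X_i,r_i)=0$. Otherwise
$X_i=C\setminus\{r_i\}$. So Lemma~\ref{lem:entropy}, averaged over $W$, gives
$\sum_{i=0}^k\beta(X_i,r_i)\le2s$. By symmetry,
\[
\mathbb E\,\beta(X_0,r_0)\le\frac{2s}{k+1}<\frac18 .
\]
Since $r_0$ is independent of $X_0$, some fixed set $X$ of size at most $k$
satisfies $\mathbb E_{t\sim\pi}\,\beta(X,t)\le1/8$.

This holds for every $\pi$. By the minimax theorem for finite zero-sum games,
there is a distribution on sets $X$ of size at most $k$ such that
$\mathbb E_X\,\beta(X,t)\le1/8$ for every $t$. Draw $D_1,\dots,D_L$
independently from it. The values of $\beta$ lie in $[0,1]$, so Hoeffding's
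inequality gives, for each $t$,
\[
\Pr\left[\frac1L\sum_{j=1}^L\beta(D_j,t)>\frac14\right]
\le\exp(-L/32)\le\frac1n .
\]
There are $\tau<n$ values of $t$, so some outcome works for all of them.
\end{proof}

\begin{theorem}
\label{thm:hiding}
With the parameters of Section~\ref{sec:lower}, every family $(f_v)_{v\in W}$
of functions with values in $\{0,1\}^s$ has a menu for which a random plan is
good with probability at least $1/2$.
\end{theorem}
\begin{proof}
Take the menu of Lemma~\ref{lem:menu} and fix $t\in[\tau]\setminus D$. Say that
$v$ \emph{serves} $t$ if $t_v=t$ and $t$ is hidden for $(f_v,D_{j_v},E_v)$.
This is exactly the requirement in~\eqref{eq:good}. Its probability is
\[
p_v=\frac1\tau\left(1-\frac1L\sum_{j=1}^L\beta_{f_v}(D_j,t)\right).
\]
By Lemma~\ref{lem:menu}, $\sum_{v\in W}p_v\ge3|W|/(4\tau)=3q/4$. The nodes
choose independently, so no node serves $t$ with probability at most
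$\exp(-3q/4)\le n^{-3/2}$. By a union bound over $t$, the plan fails to be good
with probability at most $n^{-1/2}\le1/2$.
\end{proof}

\section{Trading Memory for Time}
\label{sec:upper}

We now show that bridged networks permit linear time when memory is large.
Assume that inputs are distinct and that each node knows $n$ and its role. If
nodes have identifiers, appending them makes the inputs distinct, and the
resulting list gives the multiplicities.

\subsection{The Batch Transfer Algorithm}

Fix a batch size $1\le K\le n$ and a prime $p>\max\{U,3n\}$ with $O(\log n)$
bits. For a set $Y$ of at most $K$ inputs, let $P_Y$ be the polynomial over
$\mathbb F_p$ of degree less than $K$ whose coefficients are the elements of
$Y$ in increasing order, padded with zeros. Any $K$ evaluations of $P_Y$ at
distinct points determine $Y$. Every message is tagged with its sender's role.

The procedure \textsc{Share} runs inside each cluster for $2n$ rounds. Each
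node starts with a list of at most $K$ items from an ordered set. In each round
it broadcasts the smallest listed item not yet marked as sent, if any, and
marks it. It then inserts the new items received from its own cluster and keeps
the $K$ smallest distinct items.

The algorithm has $\lceil n/K\rceil$ phases. Stationary nodes hold the largest
input $\theta$ output so far, initially $0$. A phase has five steps.

\begin{enumerate}
\item For $n$ rounds, mobile nodes broadcast their inputs. Each stationary node
keeps the $K$ smallest values above $\theta$ among its own input and those it
hears, or all of them if there are fewer.
\item The clusters run \textsc{Share}. Call the resulting sets $Y_A$ and $Y_B$.
\item In round $j=1,\dots,2n$, the nodes of $A$ broadcast $(j,P_{Y_A}(j))$ and
those of $B$ broadcast $(j,P_{Y_B}(j))$. A mobile node has one slot per
cluster, initially empty, and always broadcasts both slots. It overwrites them
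exactly when it hears both clusters in the same round. Each stationary node
keeps up to $K$ pairs originating in the other cluster, namely those with the
smallest indices $j$ that it has heard.
\item The clusters run \textsc{Share} on these pairs and interpolate. Every
stationary node outputs the set $Y$ of the $K$ smallest elements of
$Y_A\cup Y_B$, or all of them if there are fewer, and sets $\theta=\max Y$.
\item In round $j=1,\dots,3n$, stationary nodes broadcast $(j,P_Y(j))$. A mobile
node that hears this pair writes it to its storage, with the phase number.
\end{enumerate}

\subsection{Analysis of Batch Transfer}

\begin{lemma}
\label{lem:share}
After \textsc{Share}, every node of a cluster holds the $K$ smallest items in
the union of the cluster's initial lists, or all of them if there are fewer.
\end{lemma}
\begin{proof}
Let $a$ be one of these items. No item that is at most $a$ is ever discarded.
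Fix an initial holder of $a$, and let $u$ be at distance $d$ from it in the
cluster. We claim that for every $r\ge d$, by the end of round $r$ node $u$ has
sent $a$ or has sent at least $r-d$ smaller items.

We use induction on $r$, the case $r=d$ being trivial. For $r>d$, we may assume
that by round $r-1$ node $u$ has not sent $a$ and has sent exactly $r-1-d$
smaller items. If $d=0$, then $u$ holds $a$. Otherwise, a neighbor at distance
$d-1$ has by then sent $a$ or at least $r-d$ smaller items. In either case $u$
holds an unsent item that is at most $a$, and it sends one in round $r$. This
proves the claim.

Fewer than $K$ items are smaller than $a$. So $u$ has sent $a$, and hence holds
it, by round $d+K\le2n$.
\end{proof}

\begin{theorem}
\label{thm:upper}
Consider a bridged network with $\cT\le n$, distinct inputs or identifiers, and
known $n$ and roles. For $1\le K\le n$, Batch Transfer solves \prob{} in
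$10n\lceil n/K\rceil$ rounds with $O(\log n)$-bit messages. Stationary nodes
use $O(K\log n)$ bits of memory and give explicit output. Mobile nodes use
$O(\log n)$ bits with coded output, or $O(K\log n)$ bits with explicit output.
\end{theorem}
\begin{proof}
Consider a phase. By (ii), every mobile node is heard by a stationary node in
Step~1. By Lemma~\ref{lem:share}, $Y_A\cup Y_B$ therefore contains the $K$
smallest inputs above $\theta$, or all of them if there are fewer.

By (i) and (v), each round $j$ of Step~3 has a direct link between the clusters
or a mobile node adjacent to both. In the first case, $B$ hears the pair
$(j,P_{Y_A}(j))$ at once. In the second case, the mobile node stores the pair.
If it is adjacent to both clusters again during this step, it delivers the pair
to $B$ in the first such round. Thus each mobile node accounts for at most one
undelivered pair, and the nodes of $B$ together hear at least $2n-|M|\ge K$
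distinct pairs.

The $K$ pairs with the smallest indices are kept wherever they are heard. By
Lemma~\ref{lem:share}, every node of $B$ then recovers $Y_A$ in Step~4.
Symmetrically, every node of $A$ recovers $Y_B$. So $Y$ is the next batch of
inputs in increasing order.

By (iii), a mobile node has a neighbor in at least $3n-3\delta n-\cT\ge K$
rounds of Step~5. Its stored pairs therefore determine $Y$. With $O(K\log n)$
bits it can instead keep $K$ pairs and interpolate.

A phase lasts $n+2n+2n+2n+3n=10n$ rounds. A message contains a constant number
of field elements. Maintaining the lists and interpolating take $O(K)$ words of
$O(\log n)$ bits, and received messages can be processed one at a time.
\end{proof}

\begin{corollary}
\label{cor:tradeoff}
Consider deterministic \prob{} on bridged networks with
$n/\log n\le\cT\le n$, identifiers, known $n$ and roles, and write-only output.
Let $c$ be a sufficiently large constant, and let messages have $c\log n$ bits.

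\emph{(a)} With $c\log n$ bits of memory at every node, the optimal time is
$\Omega(n^2/\log^3 n)$ and $O(n^2)$. With $cn\log n$ bits it is $O(n)$. Both
upper bounds hold with explicit output.

\emph{(b)} Suppose that mobile nodes have $c\log n$ bits and may give coded
output, and that stationary nodes have $S$ bits, where
$c\log n\le S\le cn\log n$. Then the optimal time is
\[
\Omega\left(\frac{n^2}{S\log^2 n}\right)\qquad\text{and}\qquad
O\left(\frac{n^2\log n}{S}\right).
\]
\end{corollary}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm:bridged}. For the upper bounds,
apply Theorem~\ref{thm:upper} with $K=1$, $K=n$ and
$K=\lfloor S/(c\log n)\rfloor$, respectively.
\end{proof}

\section{Discussion and Open Problems}

On bridged networks with $\cT\ge n/\log n$, the memory restriction of~\cite{KM}
costs a factor of $n$ up to logarithms, and no deterministic coding scheme
recovers it. The main open question is whether a nearly quadratic bound also
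holds for constant $\cT$. Our adversary keeps a mobile node isolated, apart
from decoy rounds, until it has forgotten its contact. In an always connected
network, the node would have a neighbor to tell in the meantime.

The adversary also computes the future behavior of the nodes, so the proof does
not cover private randomness. Finally, if all nodes of a bridged network have
$S$ bits and $\cT=n$, our bounds are $\widetilde\Omega(n^2/S^2)$ and
$\widetilde O(n^2/S)$. We do not know the correct dependence on $S$ in that
case.

\end{document}
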